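\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\sel}{\operatorname{sel}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{Sharp objective-independent iteration bounds for adaptive discretization with a slack threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

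\maketitle

\begin{abstract}
\small \noindent
The algorithms of Schmid and Poursanidis for convex semi-infinite optimization drop a discretization point once its slack exceeds a threshold $\rho$. We ask what is gained by taking this threshold positive. We show that for $\rho>0$ their core algorithm terminates for every convex objective, strictly convex or not, provided that ties are broken consistently. The number of iterations has an explicit bound that does not depend on the objective, also in infinite dimensions. For $\rho=0$, termination can fail in $\R^3$ even if every subproblem has a unique solution. The dependence of our bound on $\rho$ is sharp. For a sign constraint on Lipschitz functions of $p$ variables, the worst-case number of iterations is of exact order $\rho^{-p(P-1)(P-2)/2}$, where $P$ is the packing number of the index set at the scale of the restriction parameter. For polynomial models, the exponent grows quadratically with the degree.
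\end{abstract}

\section{Introduction}

This paper is about the removal of constraints in adaptive discretization methods for
\begin{align} \label{eq:SIP}
\min_{x\in X} f(x) \quad \text{s.t.} \quad g(x,y) \le 0 \quad \text{for all } y \in Y.
\end{align}
Here $X$ is a compact convex set of finite or infinite dimension, $Y$ is a compact metric space, and $f$ and $g$ are continuous and convex in $x$. In shape-constrained regression, for instance, $X$ is the model class, $g$ describes the required shape, and the data enter only through $f$. Building on \cite{BlFa76, Mi11}, Schmid and Poursanidis~\cite{ScPo21} obtain feasible approximate solutions of~\eqref{eq:SIP} from the following core algorithm. Given a restriction parameter $\eps>0$ and a finite set $Y^k\subset Y$, it minimizes $f$ subject to $g(x,y)\le-\eps$ for $y\in Y^k$. It stops if the minimizer $x^k$ is feasible for~\eqref{eq:SIP}. Otherwise it finds a strongest violator $y^k$ and sets
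\begin{align} \label{eq:update}
Y^{k+1} := \{y\in Y^k : g(x^k,y)\ge -\eps-\rho\} \cup \{y^k\}.
\end{align}
They prove termination for all $\rho\in[0,\infty]$ when $f$ is strictly convex.
\smallskip

The two extreme values of $\rho$ lead to termination for different reasons. If $\rho=\infty$, nothing is dropped and the points $y^k$ stay apart from each other. The number of iterations is then at most a packing number $P=P(\eps)$ of $Y$, whatever $f$ is. If $\rho=0$, one argues that strict convexity forces $f(x^k)$ to increase by a definite amount in every step. This argument is used in~\cite{ScPo21} for all $\rho$, and it gives nothing when $f$ becomes flat. So we ask: \emph{does a finite positive threshold guarantee termination by itself, in a number of iterations that is independent of the objective? If so, how does this number depend on $\rho$?}
\smallskip

The answer to the first question is yes (Theorem~\ref{thm:upper}). If $f$ is merely convex, one only has to break ties among minimizers consistently, for example by least Euclidean norm. If $Y\subset\R^p$ and $g$ is Lipschitz continuous in $y$, our bound for $\rho\le1$ reads
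\begin{align} \label{eq:intro}
C\,\rho^{-p\,m(m+1)/2}, \qquad m=\min\{\dim X,\max\{P-2,0\}\},
\end{align}
with $C$ independent of $f$ and $\rho$. As for the second question, the exponent in~\eqref{eq:intro} is attained by a basic non-parametric constraint system, namely $x(y)\le0$ for $1$-Lipschitz functions $x$ on $[0,1]^p$ (Theorem~\ref{thm:sharp}). For $p=1$ and $\eps=1/10$, say, at most $10$ refinements are needed without dropping, whereas the worst case with dropping is of exact order $\rho^{-36}$. For polynomial models with $d$ coefficients, $d\ge6$ even, the exponent lies between $(d-2)(d-4)/16$ and $d(d+1)/2$ (Theorem~\ref{thm:poly}). At $\rho=0$ the algorithm may run forever (Example~\ref{ex:zero}). As a by-product, the summability assumption that~\cite{ScPo21} places on the subproblem tolerances turns out to be unnecessary for the update~\eqref{eq:update} (Corollary~\ref{cor:inexact}).
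\smallskip

Dropping all inactive constraints under strict or uniform convexity assumptions goes back to Topkis~\cite{To70} and Blankenship and Falk~\cite{BlFa76}; see also~\cite{ZhWuLo10}. Other classical schemes tie the deletion to progress tests or to prescribed schedules~\cite{EaZa71, GoPo79}, whereas \eqref{eq:update} looks only at the current slack. The closest quantitative result known to us is due to Oustry and Cerulli~\cite{OuCe25}. For affine constraints in finite dimensions with a Slater point and a $\mu$-strongly convex objective, they prove the rate $O(1/(\mu k))$ for a class of deletion rules that includes~\eqref{eq:update}. This rate degenerates as $\mu\to0$. The packing bound without deletion is standard, see for instance~\cite{MuBo09}. Lexicographic tie-breaking is the classical remedy for cycling when there are finitely many constraints~\cite{DaOrWo55}, and least-norm tie-breaking has been combined with deletion for linear objectives in~\cite{BuNoAl14}. We know of no earlier objective-independent bound for~\eqref{eq:update} with infinite $Y$, and of no earlier lower bound in terms of $\rho$.
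\smallskip

The proofs rest on two ideas. For the upper bound, list the relevant points of a discretization in the order in which they will be dropped. Averaging the iterates at these dropping times with geometric weights gives a point that satisfies the $i$th constraint with a margin of order $\rho^i$. It follows that the algorithm can never return to a list whose $i$th entry agrees with the old one to precision $\rho^i$ for all $i$. For the lower bound, we make the algorithm visit a fixed proportion of all lists that can be distinguished at these precisions. The order of the visits is given by a triangular variant of de Bruijn sequences~\cite{dB46, Go46}.
\smallskip

We use the following notation. For a given $\eps\ge0$ and $Y^*\subset Y$, put
\begin{align*}
h := g+\eps, \qquad F(Y^*) := \{x\in X: h(x,y)\le0 \text{ for all } y\in Y^*\},
\end{align*}
and let $G>0$ be an upper bound for $h$. We equip $Y$ with the pseudometric
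\begin{align*}
d_g(y,y') := \max_{x\in X}|g(x,y)-g(x,y')|.
\end{align*}
A set is $\alpha$-separated if any two distinct elements have $d_g$-distance strictly larger than $\alpha$. We write $P(\alpha)$ for the largest size of an $\alpha$-separated subset of $Y$, and $M(\eta)$ for the least number of cells in a partition of $Y$ into sets of $d_g$-diameter at most $\eta$. Finally, $\dim X\in\N_0\cup\{\infty\}$ is the dimension of the affine hull of $X$, and $|\cdot|$ denotes both the Euclidean norm and cardinality.

\section{Some preliminaries}

We first fix our assumptions and say how ties are broken. Finitely many constraint functions $g_i$, as in~\cite{ScPo21}, are covered by taking $g=\max_i g_i$.

\begin{cond} \label{cond:g}
$X$ is a compact convex subset of a normed space, $Y\neq\emptyset$ is a compact metric space, $g\in C(X\times Y,\R)$ is convex in its first argument, and $F(Y)\ne\emptyset$.
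\end{cond}

Since $g$ is uniformly continuous, $P(\eta)\le M(\eta)<\infty$ for every $\eta>0$.

\begin{cond} \label{cond:f}
$\ff=(f,f_1,\dots,f_\nu)$, with $\nu\in\N_0$, is a tuple of continuous convex functions on $X$ that is not constant on any segment of positive length.
\end{cond}

We order the values of $\ff$ lexicographically and write $\preceq$ and $\prec$ for this order. Thus $f_1,\dots,f_\nu$ only break ties. If $f$ is strictly convex, one can take $\nu=0$. In $\R^d$ one can take the squared norm or the $d$ coordinates. In general one can take $f_1=\sum_{j\ge1}2^{-j}\lambda_j^2$, where the $\lambda_j$ are linear functionals of norm at most one that separate the points of $X$. So Condition~\ref{cond:f} can be met for every continuous convex $f$.

The next lemma collects standard facts. The use of Helly's theorem in its last part goes back to~\cite{Le69}.

\begin{lm} \label{lm:basic}
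Assume Conditions~\ref{cond:g} and~\ref{cond:f}, and let $C\subset X$ be non-empty, compact and convex.
\begin{itemize}
\item[(i)] For every convex combination $z=\sum_j a_jz_j$ of points of $X$, one has $\ff(z)\preceq\sum_ja_j\ff(z_j)\preceq\max_j\ff(z_j)$.
\item[(ii)] $\ff$ has exactly one lexicographic minimizer on $C$. We denote it by $\sel(C)$.
\item[(iii)] Let $A\subset Y^*\subset Y$ be finite, $z=\sel(C\cap F(Y^*))$, and $h(z,y)<0$ for all $y\in Y^*\setminus A$. Then $z=\sel(C\cap F(A))$. Moreover, $z=\sel(C\cap F(B))$ for some $B\subset A$ with $|B|\le\dim X$.
\end{itemize}
\end{lm}

\begin{proof}
The order $\preceq$ is total, extends the componentwise order, and is compatible with sums and positive multiples. This gives (i). Minimizing the components of $\ff$ one after another yields a minimizer on $C$. By (i), $\ff$ is constant on the segment between any two minimizers, and (ii) follows.

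For (iii), put $L:=\{x\in C:\ff(x)\prec\ff(z)\}$, which is convex by (i). Suppose that $x\in L\cap F(A)$. For small $\lambda>0$, the point $z+\lambda(x-z)$ lies in $C\cap F(Y^*)$, and it lies in $L$ by (i). This contradicts the choice of $z$. Hence $L\cap F(A)=\emptyset$, which is the first claim. If $\dim X=\infty$, take $B=A$. Otherwise, by Helly's theorem, some at most $\dim X+1$ of the convex sets $L$ and $F(\{y\})$, $y\in A$, have empty intersection. The set $L$ is among them, because all the others contain $z$. The remaining ones define $B$.
\end{proof}

\section{Termination of the core algorithm for convex objectives}

This section contains the objective-independent bound, its consequences, and examples showing that its hypotheses are needed.

\subsection{Core algorithm}

We consider Algorithm~3.1 of~\cite{ScPo21} with one new point per iteration. This is the form in which it enters their sequential and simultaneous algorithms.

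\begin{algo} \label{algo}
Input: $\eps\ge0$, $\rho\in[0,\infty]$, tolerances $\ol\delta_k,\ul\delta_k\ge0$, and a finite set $Y^0\subset Y$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Find $x^k\in F(Y^k)$ with $f(x^k)\le\min_{F(Y^k)}f+\ol\delta_k$.
\item Find $y^k\in Y$ with $g(x^k,y^k)\ge\max_{y\in Y}g(x^k,y)-\ul\delta_k$.
\item If $g(x^k,y^k)\le-\ul\delta_k$, stop. Otherwise define $Y^{k+1}$ by~\eqref{eq:update}.
\end{enumerate}
\end{algo}

We denote the terminal index by $k^*$. The point $x^{k^*}$ is feasible for~\eqref{eq:SIP} by Steps~2 and~3. We say that the algorithm is run \emph{exactly} if $\ul\delta_k=0$ and $x^k=\sel(F(Y^k))$ for all $k$. To treat exact and inexact iterations together, we use the following notion.

Let $\alpha,\rho\in(0,\infty)$ and let $C\subset X$ be compact and convex. An \emph{$(\alpha,\rho)$-run of length $N$ in $C$} consists of finite sets $A^k\subset Y^k\subset Y$ and points $z^k\in X$, $y^k\in Y$, for $0\le k<N$, such that
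\begin{gather*}
z^k=\sel(C\cap F(Y^k)), \qquad h(z^k,y^k)>\alpha, \qquad h(z^k,y)<-\rho \quad (y\in Y^k\setminus A^k),
\end{gather*}
and $Y^{k+1}=A^k\cup\{y^k\}$ for $k<N-1$. We call $k$ a \emph{dropping index} if $A^k\ne Y^k$.

\subsection{Termination results}

For $\alpha,\rho\in(0,\infty)$ we put
\begin{gather}
m:=\min\{\dim X,\max\{P(\alpha)-2,0\}\}, \qquad \theta:=\frac{\rho}{\rho+2G}, \qquad \eta_i:=\min\{\alpha,G\theta^i\}, \notag\\
\Phi(\alpha,\rho):=(P(\alpha)+1)(m+2)\prod_{i=1}^m M(\eta_i). \label{eq:Phi}
\end{gather}
None of these quantities depends on $\ff$.

\begin{lm} \label{lm:mon}
Assume Conditions~\ref{cond:g} and~\ref{cond:f}. In every $(\alpha,\rho)$-run, the values $\ff(z^k)$ increase strictly, and $d_g(y^k,y)>\alpha$ for all $y\in Y^k$. If $Y^0$ is $\alpha$-separated, then so is every $Y^k$, and $|Y^k|\le P(\alpha)-1$.
\end{lm}

\begin{proof}
By Lemma~\ref{lm:basic}(iii), $z^k=\sel(C\cap F(A^k))$. The point $z^{k+1}$ lies in $C\cap F(A^k)$, and it differs from $z^k$ because $h(z^{k+1},y^k)\le0$. Hence $\ff(z^k)\prec\ff(z^{k+1})$. For $y\in Y^k$ we have $d_g(y^k,y)\ge h(z^k,y^k)-h(z^k,y)>\alpha$. So if $Y^0$ is $\alpha$-separated, then by induction $Y^k\cup\{y^k\}$ is an $\alpha$-separated set with $|Y^k|+1$ elements.
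\end{proof}

The following lemma is the main step. Its proof shows that a discretization cannot recur, even approximately.

\begin{lm} \label{lm:key}
Assume Conditions~\ref{cond:g} and~\ref{cond:f}. An $(\alpha,\rho)$-run with $\alpha$-separated $Y^0$ has at most $(m+1)\prod_{i=1}^mM(\eta_i)$ dropping indices.
\end{lm}

\begin{proof}
We first attach a label to each dropping index $k$. For $i=1,\dots,m$, fix a partition $\mathcal{P}_i$ of $Y$ into $M(\eta_i)$ cells of $d_g$-diameter at most $\eta_i$. By Lemma~\ref{lm:mon}, $|A^k|\le|Y^k|-1\le P(\alpha)-2$. So Lemma~\ref{lm:basic}(iii) gives a set $B^k\subset A^k$ with
\begin{align} \label{eq:basis}
s:=|B^k|\le m \qquad\text{and}\qquad z^k=\sel(C\cap F(B^k)).
\end{align}
For $b\in B^k$, let $t(b)$ be the first index $j>k$ with $b\notin A^j$, and $t(b):=\infty$ if there is none. Enumerate $B^k=\{b_1,\dots,b_s\}$ so that the times $t_i:=t(b_i)$ satisfy $t_1\le\dots\le t_s$. By the definition of a run,
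\begin{gather}
b_i\in Y^j \quad\text{and}\quad h(z^j,b_i)\le0 \qquad (k\le j\le t_i,\ j<N), \label{eq:alive}\\
h(z^{t_i},b_i)<-\rho \qquad (\text{if } t_i<\infty). \label{eq:dropped}
\end{gather}
The label of $k$ is the list of length $s$ whose $i$th entry is the cell of $\mathcal{P}_i$ containing $b_i$. There are at most $(m+1)\prod_{i=1}^mM(\eta_i)$ labels.
\smallskip

It remains to show that two dropping indices $k<k'$ cannot have the same label. Suppose they do. Keep the above notation for $k$, and let $b_1',\dots,b_s'$ be the enumeration of $B^{k'}$. Then
\begin{align} \label{eq:close}
d_g(b_i,b_i')\le\eta_i \qquad (1\le i\le s).
\end{align}
Let $u$ be the number of indices $i$ with $t_i<k'$, and consider the convex combination
\begin{align*}
z:=\theta^uz^k+(1-\theta)\sum_{j=1}^u\theta^{j-1}z^{t_j}\in C.
\end{align*}
All points in this combination have index less than $k'$. Lemmas~\ref{lm:basic}(i) and~\ref{lm:mon} therefore give $\ff(z)\prec\ff(z^{k'})$. We will show that $z\in F(B^{k'})$, which contradicts~\eqref{eq:basis} for $k'$.

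Let $i>u$. Then $t_i\ge k'$, so $h(z,b_i)\le0$ and $b_i\in Y^{k'}$ by~\eqref{eq:alive}. Also $b_i'\in Y^{k'}$. Since $Y^{k'}$ is $\alpha$-separated and $\eta_i\le\alpha$, \eqref{eq:close} forces $b_i'=b_i$. Hence $h(z,b_i')\le0$.

Let $i\le u$. By~\eqref{eq:alive}, the function $h(\cdot,b_i)$ is non-positive at $z^k$ and at $z^{t_j}$ for $j<i$. The points $z^{t_j}$ with $j>i$ have total weight at most $\theta^i$. Using convexity, \eqref{eq:dropped} and $\rho(1-\theta)=2G\theta$, we obtain
\begin{align*}
h(z,b_i)\le-\rho(1-\theta)\theta^{i-1}+G\theta^i=-G\theta^i\le-\eta_i.
\end{align*}
By~\eqref{eq:close}, $h(z,b_i')\le0$ in this case too.
\end{proof}

\begin{prop} \label{prop:run}
Assume Conditions~\ref{cond:g} and~\ref{cond:f}. Every $(\alpha,\rho)$-run has length at most $(|Y^0|+1)\,\Phi(\alpha,\rho)$.
\end{prop}

\begin{proof}
Suppose first that $Y^0$ is $\alpha$-separated, and let $D$ be the number of dropping indices. At any other index the discretization grows by one point. By Lemma~\ref{lm:mon}, there are thus at most $P(\alpha)$ consecutive non-dropping indices. So the length is at most $D+(D+1)P(\alpha)$, which is at most $\Phi(\alpha,\rho)$ by Lemma~\ref{lm:key}.

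For general $Y^0$, let $O^k:=Y^0\cap A^0\cap\dots\cap A^{k-1}$ be the set of initial points that have not yet been dropped, and put $Z^k:=Y^k\setminus O^k$. Then $Z^0=\emptyset$ and $Z^{k+1}=(A^k\setminus O^k)\cup\{y^k\}$. By Lemma~\ref{lm:mon}, every $Z^k$ is $\alpha$-separated. The sets $O^k$ decrease, so the indices split into at most $|Y^0|+1$ intervals on each of which $O^k$ equals a fixed set $O$. On such an interval, the sets $A^k\setminus O\subset Z^k$ and the points $z^k,y^k$ form an $(\alpha,\rho)$-run in $C\cap F(O)$. The first case applies to it.
\end{proof}

\begin{thm} \label{thm:upper}
Assume Conditions~\ref{cond:g} and~\ref{cond:f}, and let $\eps,\rho\in(0,\infty)$.
\begin{itemize}
\item[(i)] If Algorithm~\ref{algo} is run exactly, it terminates with $k^*\le(|Y^0|+1)\,\Phi(\eps,\rho)$.
\item[(ii)] More generally, put $z^k:=\sel(F(Y^k))$. Let $0\le\tau<\min\{\eps,\rho\}$ and $k_0\in\N_0$, and suppose that all iterations with $k\ge k_0$ satisfy
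\begin{align} \label{eq:error}
\ul\delta_k+\max_{y\in Y}|g(x^k,y)-g(z^k,y)|\le\tau.
\end{align}
Then the algorithm terminates with $k^*\le k_0+(|Y^0|+k_0+1)\,\Phi(\eps-\tau,\rho-\tau)$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is the case $\tau=k_0=0$ of (ii). Let $k\ge k_0$ be a non-terminal index, and let $A^k$ be the part of $Y^k$ retained in~\eqref{eq:update}. Then $h(x^k,y^k)>\eps-\ul\delta_k$, and $h(x^k,y)<-\rho$ for $y\in Y^k\setminus A^k$. By~\eqref{eq:error},
\begin{align*}
h(z^k,y^k)>\eps-\tau \qquad\text{and}\qquad h(z^k,y)<-(\rho-\tau) \quad (y\in Y^k\setminus A^k).
\end{align*}
So any number of consecutive non-terminal iterations starting at $k_0$ form an $(\eps-\tau,\rho-\tau)$-run in $X$. Since $|Y^{k_0}|\le|Y^0|+k_0$, Proposition~\ref{prop:run} gives the claim.
\end{proof}

If $Y\subset\R^p$ and $g(x,\cdot)$ is Lipschitz continuous uniformly in $x$, then $M(\eta)=O(\eta^{-p})$ as $\eta\to0$. For fixed $\eps$, \eqref{eq:Phi} then gives
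\begin{align} \label{eq:polybound}
\Phi(\eps,\rho)=O\big(\rho^{-p(1+2+\dots+m)}\big)=O\big(\rho^{-p\,m(m+1)/2}\big) \qquad (0<\rho\le1),
\end{align}
which is~\eqref{eq:intro}. We record two consequences for the original problem.

\begin{cor} \label{cor:approx}
Assume Conditions~\ref{cond:g} and~\ref{cond:f}. Let $f^*$ be the optimal value of~\eqref{eq:SIP}, and let Algorithm~\ref{algo} be run exactly with $\rho\in(0,\infty)$.
\begin{itemize}
\item[(i)] Suppose that $g(\hat x,\cdot)\le-\eps^*<0$ for some $\hat x\in X$, and take $\eps=\delta\eps^*$ with $\delta\in(0,1]$. Then the output is feasible for~\eqref{eq:SIP} and satisfies $f(x^{k^*})\le f^*+\delta(f(\hat x)-f^*)$. This relative accuracy is thus reached in a number of iterations that is bounded independently of $f$.
\item[(ii)] If $\eps=0$ and the algorithm does not terminate, then $f(x^k)\nearrow f^*$.
\end{itemize}
\end{cor}

\begin{proof}
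For (i), let $x^*$ solve~\eqref{eq:SIP}. The point $(1-\delta)x^*+\delta\hat x$ lies in $F(Y)\subset F(Y^{k^*})$, so $f(x^{k^*})\le(1-\delta)f^*+\delta f(\hat x)$. For (ii), every finite initial piece of the iteration is an $(\alpha,\rho)$-run for some $\alpha>0$. So $f(x^k)$ is non-decreasing, and it is at most $f^*$. By Proposition~\ref{prop:run}, for each $\alpha>0$ some iterate satisfies $g(x^k,\cdot)\le\alpha$. As $\alpha\to0$, these iterates accumulate at a feasible point. Hence $\sup_kf(x^k)\ge f^*$.
\end{proof}

\begin{cor} \label{cor:inexact}
Assume Condition~\ref{cond:g}, let $f$ be continuous and strictly convex, and let $\eps,\rho\in(0,\infty)$. If $\ol\delta_k\to0$ and $\ul\delta_k\to0$, then Algorithm~\ref{algo} terminates.
\end{cor}

\begin{proof}
Suppose it does not, and let $z^k$ minimize $f$ on $F(Y^k)$. The midpoint of $x^k$ and $z^k$ lies in $F(Y^k)$, so
\begin{align*}
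0\le f(x^k)+f(z^k)-2f\big((x^k+z^k)/2\big)\le f(x^k)-f(z^k)\le\ol\delta_k.
\end{align*}
By compactness and strict convexity, $\norm{x^k-z^k}\to0$. Thus~\eqref{eq:error} eventually holds with $\tau=\min\{\eps,\rho\}/2$, contradicting Theorem~\ref{thm:upper}(ii).
\end{proof}

The first example below shows that Theorem~\ref{thm:upper} fails for $\rho=0$, even when there are no ties at all. The second shows that the consistent tie-breaking and the restriction to one new point cannot simply be omitted. In both examples $\eps=1/3$, and coordinate indices are read modulo~$3$.

\begin{ex} \label{ex:zero}
Let $\rho=0$, $X=[0,2]^3$, $Y=(\Z/3\Z)\times[0,1]$ and $h(x,(i,t))=e^{-t}(1+t-x_i)$. The constraint $(i,t)$ says that $x_i\ge1+t$, and $(2,2,2)\in F(Y)$. Note that $h(x,(i,t))\le e^{-x_i}$, with equality only for $t=x_i$. Put $b_k:=2-2^{-k}$ and $y^k:=(k,b_{k+1}-1)$. Let $x^k$ have $k$th coordinate $b_{k+1}-1$ and both other coordinates equal to $b_k$. Define
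\begin{align*}
f:=\sup_{k\ge0}\psi_k, \qquad \psi_k(x):=2b_kx_{k-1}-b_k^2+\frac{4^{-k-1}}{12}|x-x^k|^2.
\end{align*}
This function is convex and Lipschitz continuous on $X$. All coordinates of $x^j$ are at most $b_j$. So for $j\ne k$,
\begin{align*}
\psi_k(x^j)\le b_j^2-(b_j-b_k)^2+4^{-k-1}\le b_j^2=\psi_j(x^j).
\end{align*}
Hence $f(x^k)=b_k^2$. Since $f\ge\psi_k$, the point $x^k$ is the only minimizer of $f$ on $F(\{y^{k-1}\})=\{x\in X:x_{k-1}\ge b_k\}$. At $x^k$ the constraint $y^{k-1}$ is active, and for $k\ge1$ the constraint $y^{k-2}$ holds strictly. The only strongest violator is $y^k$, and $h(x^k,y^k)>1/e>\eps$. Started from $Y^0=\{y^{-1}\}$, the exact algorithm therefore generates the whole infinite sequence $(x^k)$. $\blacktriangleleft$
\end{ex}

\begin{ex}
Let $\rho\in(0,1)$, $X=[0,2]^3$, $Y=\Z/3\Z$ and $h(x,i)=1-x_i$. Let $\xi^k$ have the entries $0,1,2$ in the coordinates $k,k-1,k-2$. At $\xi^k$, constraint $k$ is added and constraint $k-2$, if present, is dropped. So for $f=0$ and unrestricted ties, the algorithm can cycle through the points $\xi^k$.

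Now add a variable $t\in[0,1]$ and take $f(x,t)=t$. Put $\tau_k:=(1-2^{-k})/2$, and enlarge $Y$ by a convergent sequence $\omega_k\to\omega_\infty$ with
\begin{align*}
h((x,t),\omega_k):=\tau_k+\frac{\tau_{k+1}-\tau_k}{12}|x-\xi^k|^2-t, \qquad h((x,t),\omega_\infty):=\frac12-t.
\end{align*}
Start from $Y^0=\{\omega_0\}$, and in iteration $k$ add $\omega_{k+1}$ as well as the strongest violator. Then $(\xi^k,\tau_k)$ is the unique solution of the $k$th discretized problem, and its strongest violator is again $k$. The iteration never stops. $\blacktriangleleft$
\end{ex}

\section{Long runs of the core algorithm}

We now construct strictly convex objectives for which the exact algorithm needs many iterations. The constraint system stays fixed, and only the objective depends on $\rho$.

\subsection{Triangular de Bruijn sequences}

The points $y^k$ will be given by words of $m$ digits. We need a long sequence in which the last $m$ words never repeat, even if only $m+1-i$ digits of the $i$th most recent word are read. The Euler circuit argument for de Bruijn sequences~\cite{dB46, Go46} adapts to this situation.

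\begin{lm} \label{lm:debruijn}
Let $\Sigma\ne\emptyset$ be a finite set, $m\ge1$ and $S:=|\Sigma|^{m(m+1)/2}$. There are words $w_k=(w_{k,1},\dots,w_{k,m})\in\Sigma^m$, $k\in\Z$, such that the arrays
\begin{align*}
T_k:=(w_{k-i,l})_{i,l\ge1,\ i+l\le m+1}
\end{align*}
satisfy $T_k\ne T_j$ whenever $0<k-j<S$.
\end{lm}

\begin{proof}
Consider the following directed multigraph. Its vertices are the $\Sigma$-valued arrays indexed by $i,l\ge1$ with $i+l\le m$; for $m=1$ there is a single, empty array. Its edges are the $S$ arrays $(t_{i,l})_{i+l\le m+1}$. Such an edge leads from $(t_{i+1,l})_{i+l\le m}$ to $(t_{i,l})_{i+l\le m}$. Prescribing either endpoint leaves $m$ entries of the edge free, so all in- and out-degrees equal $|\Sigma|^m$. Following an edge shifts and truncates the rows of a vertex and inserts an arbitrary first row. Hence any vertex can be reached from any other in $m-1$ steps.

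The graph therefore has an Euler circuit, which we extend periodically to a sequence $(T_k)_{k\in\Z}$. Let $w_{k-1}$ be the first row of $T_k$. Consecutive edges satisfy $(T_{k+1})_{i+1,l}=(T_k)_{i,l}$ for $i+l\le m$. Thus $(T_k)_{i,l}=w_{k-i,l}$, as required.
\end{proof}

\subsection{Lower bounds on the number of iterations}

The next condition asks for models that violate one constraint, have slack $2\rho$ at a second one, and are active at $n-2$ further ones.

\begin{cond} \label{cond:flex}
$Y$ is a cube in $\R^p$, $X$ is a compact convex subset of $C(Y,\R)$, $g(x,y)=x(y)$, $\eps>0$ and $F(Y)\ne\emptyset$. There are $n\ge3$, constants $\gamma,\kappa,\rho_0>0$, and pairwise disjoint cubes $Q_j=c_j+[0,a]^p\subset Y$, $j\in\Z/n\Z$, with $0<a\le1$, that have the following property. For every $\rho\in(0,\rho_0]$, every $i\in\Z/n\Z$ and every choice of nodes $u_j\in Q_j$, there is an $x\in X$ such that $\phi:=x+\eps$ satisfies:
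\begin{itemize}
\item[(a)] $u_i$ is the only maximizer of $\phi$ on $Y$, $\phi(u_i)>\eps$, and $\phi\ge\kappa$ on $Q_i$;
\item[(b)] $\phi(u_{i+1})=-2\rho$, and $\phi(u_j)=0$ for $j\ne i,i+1$;
\item[(c)] $\phi(y)\ge\phi(u_j)+\kappa|y-u_j|^\gamma$ for all $j\ne i$ and $y\in Q_j$.
\end{itemize}
\end{cond}

\begin{prop} \label{prop:lower}
Assume Condition~\ref{cond:flex}. There is a $c>0$ such that for every sufficiently small $\rho>0$ there is a continuous strictly convex $f$ for which Algorithm~\ref{algo}, run exactly from $Y^0=\emptyset$, has
\begin{align*}
k^*\ge c\,\rho^{-p(n-1)(n-2)/(2\gamma)}.
\end{align*}
One can take $f$ to be the sum of $\norm{x}_{L^2(Y)}^2$ and a maximum of finitely many affine functions.
\end{prop}

\begin{proof}
\emph{Step 1: the intended iterates.} Put
\begin{align*}
m:=n-2, \qquad \vartheta:=3\rho/\kappa, \qquad q:=\lfloor a\vartheta^{-1/\gamma}/4\rfloor.
\end{align*}
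Let $\rho\le\rho_0$ be so small that $q\ge2$. In particular, $\vartheta<1$. Apply Lemma~\ref{lm:debruijn} to $\Sigma=\{0,\dots,q-1\}^p$, and set
\begin{align*}
N:=S-1=q^{p\,m(m+1)/2}-1.
\end{align*}
It suffices to find $f$ with $k^*\ge N$. Reading the indices of the cubes modulo $n$, define
\begin{align*}
y^k:=c_k+a\sum_{l=1}^m(2q)^{-l}w_{k,l}\in Q_k \qquad (k\in\Z).
\end{align*}
Suppose that $k\equiv j \pmod n$ and that $w_k$ and $w_j$ first differ in position $l$. Then
\begin{align} \label{eq:sep}
|y^k-y^j|\ge a(2q)^{-l}\Big(1-\frac{q-1}{2q-1}\Big)\ge\Big(\frac{a}{4q}\Big)^l\ge\vartheta^{l/\gamma}.
\end{align}
For $0\le k<N$, let $x^k$ be given by Condition~\ref{cond:flex} with $i=k$ and the nodes $y^k,y^{k-1},\dots,y^{k-n+1}$. The node in $Q_{k+1}$ is $y^{k-n+1}$. So by (b),
\begin{align} \label{eq:values}
h(x^k,y^{k-i})=0 \quad (1\le i\le m), \qquad h(x^k,y^{k-n+1})=-2\rho.
\end{align}

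\emph{Step 2: separation from all earlier iterates.} Consider the affine functions
\begin{align*}
\ell_k(x):=\sum_{i=1}^{\min\{k,m\}}\vartheta^i\,h(x,y^{k-i}).
\end{align*}
By~\eqref{eq:values}, $\ell_k(x^k)=0$. We claim that
\begin{align} \label{eq:claim}
\ell_k(x^j)>0 \qquad (0\le j<k<N).
\end{align}
Let $r\in\{1,\dots,n\}$ be congruent to $k-j$ modulo $n$. Then $r\le k$, and $y^{k-i}\in Q_{j+r-i}$. For $1\le i\le m$, properties (a)--(c) of $x^j$ show that $h(x^j,y^{k-i})$ is at least $\kappa$ if $i=r$, at least $-2\rho$ if $i=r-1$, and at least $0$ otherwise. If $r\le m$, the term $i=r$ occurs in $\ell_k$, and so
\begin{align*}
\ell_k(x^j)\ge\kappa\vartheta^r-2\rho\vartheta^{r-1}=\rho\vartheta^{r-1}>0.
\end{align*}

Now let $r\in\{n-1,n\}$. Then $k>m$, so all $m$ terms occur in $\ell_k$. Put $j':=j+r-n\in\{j-1,j\}$, so that $j'\equiv k\pmod n$. For $1\le i\le m$ we have $j-n+1\le j'-i<j$. Hence $y^{j'-i}$ is the node of $x^j$ in the cube $Q_{k-i}\ne Q_j$. The value of $h(x^j,\cdot)$ at this node is $0$, except that it is $-2\rho$ if $r=n-1$ and $i=m$. By (c),
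\begin{align} \label{eq:case2}
\ell_k(x^j)\ge\kappa\sum_{i=1}^m\vartheta^i|y^{k-i}-y^{j'-i}|^\gamma-2\rho\vartheta^m.
\end{align}
Since $0<k-j'\le N<S$, the arrays $T_k$ and $T_{j'}$ differ. So for some $i\le m$, the words $w_{k-i}$ and $w_{j'-i}$ first differ in a position $l\le m+1-i$. By~\eqref{eq:sep}, the $i$th summand in~\eqref{eq:case2} is at least $\vartheta^{i+l}\ge\vartheta^{m+1}$. Therefore $\ell_k(x^j)\ge\kappa\vartheta^{m+1}-2\rho\vartheta^m=\rho\vartheta^m>0$. This proves~\eqref{eq:claim}.
\smallskip

\emph{Step 3: the objective.} We define
\begin{align*}
\psi_k(x):=v_k-\lambda_k\ell_k(x)+\norm{x-x^k}_{L^2(Y)}^2 \qquad (0\le k<N)
\end{align*}
recursively, starting with $v_0=\lambda_0=0$. For $k\ge1$, put $v_k:=\max_{j<k}\psi_j(x^k)$. Then use~\eqref{eq:claim} to choose $\lambda_k\ge0$ so large that $\psi_k(x^j)\le v_j$ for all $j<k$. The function $f:=\max_k\psi_k$ has the stated form, is continuous and strictly convex, and satisfies $f(x^k)=\psi_k(x^k)=v_k$ for all $k<N$.
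\smallskip

\emph{Step 4: the algorithm follows these iterates.} We show by induction that, for $k\le N$,
\begin{align*}
Y^k=\{y^j:\max\{0,k-n+1\}\le j<k\}.
\end{align*}
This holds for $k=0$. Assume it for some $k<N$. Then $x^k\in F(Y^k)$ by~\eqref{eq:values}. On $F(Y^k)$ we have $\ell_k\le0$, and hence
\begin{align*}
f(x)\ge\psi_k(x)\ge f(x^k)+\norm{x-x^k}_{L^2(Y)}^2.
\end{align*}
So $x^k$ is the only minimizer. By (a), $y^k$ is its only strongest violator and $g(x^k,y^k)>0$. Thus the algorithm does not stop at $k$. By~\eqref{eq:values}, it drops $y^{k-n+1}$ if this point is present, keeps all other points, and adds $y^k$. This completes the induction and shows that $k^*\ge N$.
\end{proof}

\section{Shape-constrained regression}

We finally turn to non-parametric and parametric model classes of the kind considered in Section~6 of~\cite{ScPo21}. The constraint is $g(x,y)=x(y)\le0$. It expresses non-negativity of a model $v$ if $x=-v$, and monotonicity if $p=1$ and $x=-v'$.

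For a fixed model class, let $K(\eps,\rho)$ be the supremum of $k^*$ over all $\ff$ satisfying Condition~\ref{cond:f} and all exact executions of Algorithm~\ref{algo} from $Y^0=\emptyset$. By Theorem~\ref{thm:upper}, $K(\eps,\rho)$ is finite for $\eps,\rho\in(0,\infty)$. In particular, a single iteration bound serves all data sets, all continuous convex losses and all regularization weights, including the weight zero. For Lipschitz models we can determine its exact order.

\begin{thm} \label{thm:sharp}
Let $Y=[0,1]^p$, let $X$ be the set of all $1$-Lipschitz functions $x:Y\to[-1,1]$, and let $g(x,y)=x(y)$. Fix $\eps\in(0,1/2)$, and let $P$ be the largest number of points in $Y$ with mutual Euclidean distances greater than $\eps$. There are $c_1,c_2>0$, depending only on $p$ and $\eps$, such that
\begin{align*}
c_1\,\rho^{-p(P-1)(P-2)/2}\le K(\eps,\rho)\le c_2\,\rho^{-p(P-1)(P-2)/2}
\end{align*}
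for all sufficiently small $\rho>0$. The lower bound is attained with strictly convex objectives. For $p=1$ one has $P=\lceil1/\eps\rceil$.
\end{thm}

\begin{proof}
The set $X$ is convex, and it is compact by the Arzel\`a--Ascoli theorem. The constant $-1$ lies in $F(Y)$. Testing with $x=\min\{|\cdot-y|,2\}-1$ shows that $d_g(y,y')=\min\{|y-y'|,2\}$. So $P(\eps)=P\ge3$. As $\dim X=\infty$, the upper bound follows from Theorem~\ref{thm:upper}(i) and~\eqref{eq:polybound} with $m=P-2$.
\smallskip

For the lower bound, we verify Condition~\ref{cond:flex} with $n=P$, $\gamma=1$ and $\kappa=\eps$. There are $\beta\in(0,\eps]$ and $P$ points of $Y$ with mutual distances at least $\eps+3\beta$. Enclose them in cubes $Q_j\subset Y$ of equal size and of diameter at most $\beta/2$. These cubes have mutual distances at least $\eps+2\beta$. Given $\rho\le\rho_0:=\beta/2$, an index $i$ and nodes $u_j\in Q_j$, put
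\begin{align*}
\phi(y):=\min\Big\{\max\{\eps,\ \eps+\beta-|y-u_i|\},\ \ |y-u_{i+1}|-2\rho,\ \ \min_{j\ne i,i+1}|y-u_j|\Big\}.
\end{align*}
This function is $1$-Lipschitz with values in $[-\beta,\eps+\beta]$, so $\phi-\eps\in X$. On $Q_i$, the last two expressions are at least $\eps+\beta$, so $\phi$ equals the first one there. Since the first expression has its only maximum at $u_i$, (a) holds. On $Q_j$ with $j\ne i$, the term containing $u_j$ is at most $\beta/2$ and all other terms are at least $\eps$. This gives (b) and (c). Proposition~\ref{prop:lower} now yields the lower bound.
\end{proof}

The quadratic growth of the exponent persists for smooth finite-dimensional models.

\begin{thm} \label{thm:poly}
Let $Y=[-1,1]$, let $d\ge6$ be even, let $X$ be the set of polynomials of degree less than $d$ with $|x|\le1$ on $Y$, and let $g(x,y)=x(y)$. Fix $\eps\in(0,1/2)$. There are $c_1,c_2>0$, depending only on $d$ and $\eps$, such that
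\begin{align*}
c_1\,\rho^{-(d-2)(d-4)/16}\le K(\eps,\rho)\le c_2\,\rho^{-d(d+1)/2}
\end{align*}
for all sufficiently small $\rho>0$.
\end{thm}

\begin{proof}
The elements of $X$ are uniformly Lipschitz continuous, $-1\in F(Y)$, and $\dim X=d$. So the upper bound follows from Theorem~\ref{thm:upper}(i) and~\eqref{eq:polybound}.
\smallskip

For the lower bound, we verify Condition~\ref{cond:flex} with $n=d/2$ and $\gamma=2$ by means of Hermite--Fej\'er interpolation~\cite{Fe16}. For $n$ distinct nodes $u_j$ with Lagrange basis polynomials $L_j$, put
\begin{align*}
H_j(y):=\big(1-2L_j'(u_j)(y-u_j)\big)L_j(y)^2.
\end{align*}
These polynomials have degree less than $2n$ and satisfy $H_j(u_l)=\delta_{jl}$ and $H_j'(u_l)=0$. Hence $\sum_jH_j=1$. If the nodes are the zeros $\zeta_j$ of the $n$th Chebyshev polynomial, the linear factor of $H_j$ equals $(1-\zeta_jy)/(1-\zeta_j^2)$, which is at least $1/2$ on $Y$. Choose disjoint closed intervals $Q_j\subset Y$ of equal length around the $\zeta_j$, so short that the linear factors are at least $1/4$ on $Y$ for all nodes $u_j\in Q_j$.

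For such nodes, $0\le H_j\le1$ on $Y$. If $H_i(y)=1$, then $L_j(y)=0$ for all $j\ne i$, so $y=u_i$. Since the intervals are compact and disjoint, the product formula for $L_i$ gives constants $b,b'>0$, independent of the nodes, with
\begin{align*}
H_i\ge b \ \text{ on } Q_i, \qquad b(y-u_j)^2\le H_i(y)\le b'(y-u_j)^2 \quad (y\in Q_j,\ j\ne i).
\end{align*}
Put $\phi:=2\eps H_i-2\rho H_{i+1}$, where $2\rho\le\min\{1/2,\ \eps b,\ \eps b/b'\}$. Then $\phi-\eps\in X$, (b) holds, and $\phi$ attains its maximum $2\eps$ only at $u_i$. Moreover,
\begin{align*}
\phi(y)\ge
\begin{cases}
2\eps b-2\rho, & y\in Q_i,\\
2\eps b(y-u_{i+1})^2-2\rho, & y\in Q_{i+1},\\
(2\eps b-2\rho b')(y-u_j)^2, & y\in Q_j,\ j\ne i,i+1.
\end{cases}
\end{align*}
So (a) and (c) hold with $\kappa=\eps b$. Proposition~\ref{prop:lower} gives the exponent $(n-1)(n-2)/4=(d-2)(d-4)/16$.
\end{proof}

We have not determined the exact exponent in Theorem~\ref{thm:poly}. Note also that both lower bounds use a piecewise affine loss with a quadratic penalty. For least-squares losses we claim only the upper bounds.

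\end{document}
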